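# Online Decision-Making in Combinatorial Spaces: A Tangent-Plane Proof of the LDOMD Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Rajkumar and Agarwal (2014) for *low-dimensional online mirror descent* (LDOMD). Suppose the regularizer is $\alpha$-strongly convex on the decision polytope, the loss vectors have dual norm at most $G$, and every decision has Bregman divergence at most $D^2$ from the starting point. The bound states that, with a tuned step size, the expected regret over $T$ trials is at most $DG\sqrt{2T/\alpha}$. We give a self-contained proof, with the same hypotheses and constant, that follows the tangent plane of the regularizer at the current iterate. A loss tilts this plane, and the projection lifts it. The inequalities involved are classical; what is simpler is their derivation, which uses no three-point identity, no Pythagorean inequality, and no iterate beyond the last one played.

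## 1 Introduction

In online combinatorial decision-making, a learner repeatedly picks a structure such as a subset, tree or permutation, and tries to do nearly as well as the best fixed structure. Rajkumar and Agarwal [14] studied losses that are linear in an arbitrary vector representation of the structures. Their LDOMD algorithm covers those of Helmbold and Warmuth [7], Koolen et al. [10] and Suehiro et al. [15]. Their main result, Theorem 3 of [14], is obtained by quoting the regret bound for online mirror descent (OMD) [12, 3].

Proofs of the OMD bound are already short. Bubeck [4, Theorem 4.2] combines the three-point identity of Chen and Teboulle [5] with a Pythagorean inequality for the projection. Allen-Zhu and Orecchia [2, Appendix B.2] need only the identity and an optimality condition. One can also start from the three-point property of the proximal step [5, 17], which Martínez-Rubio and Pokutta [11, Lemma B.3] derive directly from the objective of that step. The last two are the shortest routes we know. Each first establishes a relation among the divergences between three points, then estimates one divergence, telescopes the others, and discards a final term.

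In this note, we work with affine functions lying below the regularizer. The proof rests on one observation: *if a function is nonnegative on a convex set, then so is its tangent plane at a minimizer.* The gain is modest, as the classical proof is itself brief, and we claim neither a new inequality nor a better bound.

Section 2 fixes the setting and recalls the classical proof. Section 3 gives the new proof and compares the two, and Section 4 works out examples.

## 2 Preliminaries and Background

**Notation.** Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, and let $F:\mathcal K\to\mathbb R$ be a Legendre function, so that in particular $F$ is convex and is differentiable on $\mathrm{int}(\mathcal K)$. Its Fenchel conjugate is $F^*$. The *tangent plane* of a function $g$ at $y$ is the affine function $x\mapsto g(y)+\nabla g(y)\cdot(x-y)$. The Bregman divergence $B_F(\cdot,y)$ is $F$ minus its tangent plane at $y$.

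**Problem Setup.** We are given a finite set $\mathcal C$ and a map $\phi:\mathcal C\to\mathbb R^d$ with $\Omega:=\mathrm{conv}(\phi(\mathcal C))\subseteq\mathcal K$. On trial $t$, the learner draws $c^t\in\mathcal C$, sees $\ell^t\in[0,1]^d$, and pays $\phi(c^t)\cdot\ell^t$. The vector $\ell^t$ may depend on earlier trials, but not on the current draw. The regret is

$$R_T=\sum_{t=1}^T\phi(c^t)\cdot\ell^t-\min_{c\in\mathcal C}\sum_{t=1}^T\phi(c)\cdot\ell^t .$$

**Strong Convexity.** If $F$ is $\alpha$-strongly convex on $\Omega$ w.r.t. a norm $\|\cdot\|_*$, then

$$B_F(x,y)\ \ge\ \tfrac{\alpha}{2}\|x-y\|_*^2\qquad\forall x\in\Omega,\ y\in\Omega\cap\mathrm{int}(\mathcal K). \tag{1}$$

This is the first-order form of the definition (see Appendix A).

**The LDOMD Algorithm.** Figure 1 shows the algorithm. As in [14], its steps are taken to be defined: for $t\le T$, the point $x^t$ lies in $\mathrm{int}(\mathcal K)$, and $\nabla F^*$ is applied at a point of $\nabla F(\mathrm{int}(\mathcal K))$. Since $\nabla F^*$ inverts $\nabla F$ (see Appendix A), the first half of the update says that

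$$\nabla F(\widetilde x^{t+1})=\nabla F(x^t)-\eta\ell^t. \tag{2}$$

> **Algorithm** LDOMD [14]
>
> **Parameters:** $\eta>0$, $\mathcal K$, $F$, and a starting point $x^1\in\Omega$
>
> **For** $t=1\ldots T$:
> - Draw $c^t$ from any distribution on $\mathcal C$ under which $\phi(c^t)$ has mean $x^t$
> - Observe $\ell^t$ and pay $\phi(c^t)\cdot\ell^t$
> - $\widetilde x^{t+1}\leftarrow\nabla F^*(\nabla F(x^t)-\eta\ell^t)$
> - $x^{t+1}\leftarrow\operatorname{argmin}_{x\in\Omega}B_F(x,\widetilde x^{t+1})$

Figure 1: The LDOMD algorithm.

**The Classical Analysis.** For comparison only, we recall the proof in [2]. Suppose $\|\ell^t\|\le G$, and put $\varepsilon=\eta^2G^2/(2\alpha)$. For $u\in\Omega$,

$$\begin{aligned}
\eta\ell^t\cdot(x^t-u)
&=\eta\ell^t\cdot(x^t-x^{t+1})+\eta\ell^t\cdot(x^{t+1}-u)\\
&\le\eta\ell^t\cdot(x^t-x^{t+1})+\big(\nabla F(x^{t+1})-\nabla F(x^t)\big)\cdot(u-x^{t+1})\\
&=\eta\ell^t\cdot(x^t-x^{t+1})-B_F(x^{t+1},x^t)+B_F(u,x^t)-B_F(u,x^{t+1})\\
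&\le\varepsilon+B_F(u,x^t)-B_F(u,x^{t+1}).
\end{aligned}$$

After splitting the regret at $x^{t+1}$, this uses optimality of the projection, then the three-point identity, and then (1) with completion of a square. One sums over $t$ and drops $B_F(u,x^{T+1})\ge0$. For that last term to be defined, the unplayed iterate $x^{T+1}$ must also be known to lie in $\mathrm{int}(\mathcal K)$.

## 3 Regret of LDOMD via Tangent Planes

The following is Theorem 3 of [14].

**Theorem 1** (Regret bound for LDOMD). *Let $D,G,\alpha>0$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Assume that $B_F(\phi(c),x^1)\le D^2$ for all $c\in\mathcal C$, that $\|\ell^t\|\le G$ for all $t\le T$, and that $F$ is $\alpha$-strongly convex on $\Omega$ w.r.t. $\|\cdot\|_*$. Then LDOMD with $\eta=\frac DG\sqrt{\frac{2\alpha}{T}}$ satisfies*

$$\mathbf E[R_T]\ \le\ DG\sqrt{\frac{2T}{\alpha}}\,.$$

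*Proof.* Let $h_t$ be the tangent plane of $F$ at $x^t$, and define the affine function

$$r_t(x)=\eta\,\ell^t\cdot(x^t-x)-\frac{\eta^2G^2}{2\alpha}.$$

**Tilt: $h_t+r_t\le F$ on $\Omega$.** For $x\in\Omega$, write $\rho=\|x-x^t\|_*$. By (1),

$$(F-h_t-r_t)(x)\ \ge\ \frac\alpha2\rho^2-\eta G\rho+\frac{\eta^2G^2}{2\alpha}\ =\ \frac{(\alpha\rho-\eta G)^2}{2\alpha}\ \ge\ 0 .$$

**Lift: $h_t+r_t\le h_{t+1}$ on $\Omega$, for $t<T$.** By (2), the function $g=F-h_t-r_t$ differs from $B_F(\cdot,\widetilde x^{t+1})$ by a constant, so $x^{t+1}$ minimizes $g$ over $\Omega$. Since $h_t+r_t$ is affine, the tangent plane of $g$ at $x^{t+1}$ is $h_{t+1}-h_t-r_t$. This plane is nonnegative on $\Omega$: its value at $x^{t+1}$ is nonnegative by the tilt step, and its slope from $x^{t+1}$ toward any point of $\Omega$ is nonnegative by minimality.

Hence, on $\Omega$,

$$F\ \ge\ h_T+r_T\ \ge\ h_{T-1}+r_{T-1}+r_T\ \ge\ \cdots\ \ge\ h_1+\sum_{t=1}^T r_t .$$

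At $\phi(c)$ we have $F-h_1\le D^2$. So for every $c\in\mathcal C$ and every realization of the losses,

$$\sum_{t=1}^T\ell^t\cdot(x^t-\phi(c))\ \le\ \frac{D^2}{\eta}+\frac{\eta G^2T}{2\alpha}\ =\ DG\sqrt{\frac{2T}{\alpha}} .$$

Maximize over $c$ and take expectations. The result follows because $\phi(c^t)$ has mean $x^t$ given the past and $\ell^t$, so that $\mathbf E[\phi(c^t)\cdot\ell^t]=\mathbf E[x^t\cdot\ell^t]$. $\square$

### 3.1 What Is Simplified

The table lists the steps of the two proofs, leaving out the tuning of $\eta$ and the final expectation, which they share.

| Step | Classical proof | Section 3 |
|---|---|---|
| Strong convexity and completing a square | $T$ times | $T$ times |
| Optimality of a projection | $T$ times | $T-1$ times |
| Splitting the regret at $x^{t+1}$ | $T$ times | not used |
| Three-point identity | $T$ times | not used |
| Nonnegativity of a final divergence | once | not used |
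| Differentiability of $F$ at $x^{T+1}$ | needed | not used |

There are two reasons for the savings. First, a difference of divergences $B_F(\cdot,x^t)-B_F(\cdot,x^{t+1})$ is just the affine function $h_{t+1}-h_t$. Its sign relative to $r_t$ can therefore be read off from one value and one slope, with no identity to verify. Second, the tilt step is proved on all of $\Omega$ rather than only at $x^{t+1}$. The same inequality then both drives the lift and closes the chain.

### 3.2 Relation to Earlier Ideas

Written in terms of divergences, the lift step is the classical one-step inequality of Section 2. Its closest precedent is the three-point property [5, 17], especially the derivation in [11], which also applies optimality to the whole objective of the proximal step. That route still identifies the divergence of this objective with $B_F$, carries the term $B_F(x^{t+1},x^t)$, and ends with a final divergence.

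The tilt inequality is known as a relative continuity condition; see Teboulle [16] and Gutman and Peña [6, Eq. (36)]. Propagating a global inequality between auxiliary functions is the idea of Nesterov's estimate sequences [13], which Ito and Fukuda [8] adapted to mirror descent. Juditsky et al. [9] build a family of algorithms around the optimality condition used in the lift. Our contribution is only the arrangement of these ideas as a single chain of affine functions below $F$.

## 4 Examples

The first example uses the standard device of orthogonal losses (cf. [1]) to show that the proof loses nothing in the constant.

**Example 1** (A cube on which the bound is attained). *Take $d=T$, $\mathcal K=\mathbb R^d$, $F(x)=\frac12\|x\|_2^2$ and $x^1=0$. Use the Euclidean norm, with $\alpha=G=1$ and $\eta=D\sqrt{2/T}$. Let $\mathcal C$ consist of all subsets of $\{1,\dots,T\}$, with $\phi(S)=-\eta\mathbf 1_S$. Then $B_F(\phi(S),x^1)=\eta^2|S|/2\le D^2$.*

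*If $\ell^t$ is the $t$-th unit vector, then $x^t=\phi(\{1,\dots,t-1\})$. This is a vertex of $\Omega$, so the learner plays it and pays $0$. The full set has total loss $-\eta T$. Thus $R_T=D\sqrt{2T}$, and Theorem 1 holds with equality.*

The second example recovers bounds of the kind given in [7, 10, 14].

**Example 2** (Nonnegative polytopes of constant mass). *Let $\phi(\mathcal C)\subset\mathbb R_+^d$ have at least two points, with $\|\phi(c)\|_1=m$ and $\|\phi(c)\|_\infty\le M$ for all $c$. Suppose $\Omega$ contains a strictly positive vector. Take $\mathcal K=\mathbb R_+^d$, $F(x)=\sum_i(x_i\ln x_i-x_i)$ and $x^1=\operatorname{argmin}_\Omega F$. All iterates are strictly positive, since $s\ln s$ has slope $-\infty$ at $0$.*

*At positive $x\in\Omega$, Cauchy–Schwarz gives $\sum_i v_i^2/x_i\ge\|v\|_1^2/m$. So we may take $\alpha=1/m$ for the $L_1$ norm, and $G=1$ for the $L_\infty$ norm. Minimality of $x^1$ gives $h_1\ge F(x^1)$ on $\Omega$, and therefore*

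$$B_F(\phi(c),x^1)\ \le\ F(\phi(c))-F(x^1)\ \le\ m\ln M-m\ln(m/d).$$

*Theorem 1 now yields $\mathbf E[R_T]\le m\sqrt{2T\ln(dM/m)}$. This equals $m\sqrt{2T\ln(d/m)}$ for $m$-sets, and $n\sqrt{2T\ln n}$ for $n\times n$ permutation matrices. For $n_1\times n_2$ transportation matrices with positive margins and total supply $q$, it is at most $q\sqrt{2T\ln(n_1n_2)}$. As in Figure 1, projections are assumed exact.*

## 5 Conclusion

We have proved the LDOMD regret bound of [14], under its original hypotheses, from two comparisons involving the tangent plane of the regularizer. Strong convexity keeps the tilted plane below $F$, and the projection replaces it by a plane that is at least as high on the polytope. The accumulated tilt, which is the scaled regret less a fixed charge per trial, therefore cannot exceed the initial gap $F-h_1$.

## A Supplement to Section 2 (Preliminaries and Background)

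The classical proof and ours both start from (1) and (2). We verify them for completeness.

**Inequality (1).** For $\lambda\in(0,1)$, the chord definition of strong convexity gives

$$\frac{F(y+\lambda(x-y))-F(y)}{\lambda}\ \le\ F(x)-F(y)-\frac\alpha2(1-\lambda)\|x-y\|_*^2 .$$

Letting $\lambda\downarrow0$ gives (1).

**Equation (2).** Let $\theta=\nabla F(x^t)-\eta\ell^t$, and choose $z\in\mathrm{int}(\mathcal K)$ with $\nabla F(z)=\theta$. By definition of the conjugate, $F^*(\theta')\ge\theta'\cdot z-F(z)$ for all $\theta'$. Convexity of $F$ gives equality at $\theta'=\theta$. Hence $\widetilde x^{t+1}=\nabla F^*(\theta)=z$, which is (2).
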